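\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[nospace]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\clip}{clip}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\bar{\mathbf{x}}}
\newcommand{\bX}{\bar{\mathbf{X}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bkappa}{\boldsymbol{\kappa}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{An Elementary Convergence Proof for Federated Smoothing Proximal Gradient with Non-Convex Penalties}
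\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse quantile regression over a network of devices combines a non-smooth loss with a non-convex penalty, typically the minimax concave penalty (MCP) or the smoothly clipped absolute deviation (SCAD). Mirzaeifard, Ghaderyan, and Werner proposed the federated smoothing proximal gradient (FSPG) algorithm for this problem. Their main theorem states that the iterates converge to a stationary point when the smoothing parameter decays like $k^{-d}$, for any $d\in(0,1)$. This paper proves that theorem from one descent inequality, one lemma on sequences, and a few lines of linear algebra. The proof needs no rate estimate, no Kurdyka--{\L}ojasiewicz inequality, and no boundedness assumption, and it closes a gap in the original argument. It rests on one observation: apart from steps of finite total length, the steps fall into finitely many classes, and each class moves the iterate only in directions in which it converges along that class. The two rates stated for FSPG are then proved separately.
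\end{abstract}

\section{Introduction}\label{sec:intro}

Federated learning fits a common model to data that remain on the devices that collected them. When the noise is heavy-tailed and few predictors matter, a natural model is quantile regression \cite{koenker} with the minimax concave penalty (MCP) \cite{zhang} or the smoothly clipped absolute deviation (SCAD) \cite{fan}. The resulting objective is neither smooth nor convex. Since both penalties are bounded, its level sets are also unbounded whenever there are more coefficients than samples.

Smoothing methods \cite{chen} replace the loss by a differentiable approximation that is sharpened as the iteration proceeds. The federated smoothing proximal gradient (FSPG) algorithm of Mirzaeifard, Ghaderyan, and Werner \cite{fspg} does so with a smoothing parameter and a step size of order $k^{-d}$. Its global convergence theorem \cite[Theorem~3]{fspg} asserts that the whole sequence of iterates converges to a stationary point for every $d\in(0,1)$. The argument given there passes through five lemmas and two rate theorems, and then infers the Cauchy property from the bound $o(k^{-1-d})$ on the squared steps. That inference is not valid, as the divergent sequence $\sin(\log k)$ obeys the same bound.

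For related methods, B\"ohm and Wright \cite{bohm} bound the number of iterations needed for approximate stationarity. Bian and Chen \cite{bian} prove convergence of the iterates for the capped-$\ell_1$ penalty, using support identification and an adaptive smoothing rule. The closest general results extend the Kurdyka--{\L}ojasiewicz (KL) method \cite{attouch} to vanishing smoothing parameters. Tao \cite{tao} uses lifted potentials on a compact feasible set and covers exponents in $(\frac12,1]$. Xu, Li, and Pong \cite{xu} use approximate sub-differentials along bounded sequences and cover variable smoothing with exponents in $(\frac23,1)$. These two works treat much wider classes of objectives and also prove that the trajectory has finite length, which we do not claim. However, they do not reach $d\le\frac12$, and they require boundedness, which descent alone does not provide here.

This paper gives a direct proof that uses the finitely many pieces of the objective in place of any such inequality. Its contributions are the following:
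\begin{itemize}
\item We prove \cite[Theorem~3]{fspg} for all $d\in(0,1)$, all data, and all starting points. The proof consists of two short lemmas and a linear algebra argument, and it relies only on textbook convex analysis.
\item As a separate complement, we prove the two rates stated in \cite[Theorems~1 and~2]{fspg}, with better exponents. The convergence proof does not use them.
\end{itemize}

Section~\ref{sec:pre} describes the objective and its smoothing, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:conv} contains the whole convergence proof. Section~\ref{sec:rates} treats the rates, and Section~\ref{sec:end} concludes.

\noindent\textit{\textbf{Mathematical Notations}}: Vectors and matrices are set in bold, and a superscript on a vector is an iteration index. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf{e}_p$ for the $p$th coordinate vector, $t_+$ for $\max\{t,0\}$, and $\clip(t)$ for the point of $[-1,1]$ nearest to $t$. The relation $\bD\succeq0$ means that $\bD$ is symmetric and positive semidefinite.

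\section{Preliminaries}\label{sec:pre}
We collect here the properties of the penalty and of the smoothed loss that the proof uses.

\subsection{Sparse Quantile Regression Framework}
There are $n$ samples $(\bx_i,y_i)\in\mathbb{R}^{P+1}\times\mathbb{R}$, divided among $L$ clients. The last entry of each $\bx_i$ equals $1$. Let $\bX$ have rows $\bx_i^\top$, let $\Lambda=\lambda_{\max}(\bX^\top\bX)>0$, and let $r_i(\bw)=y_i-\bx_i^\top\bw$. For a quantile level $\tau\in(0,1)$, the objective is $G+R$, where
\begin{align*}
G(\bw)&=\sum_{l=1}^L g_l(\bw)=\sum_{i=1}^n\Big[\tfrac12|r_i(\bw)|+(\tau-\tfrac12)r_i(\bw)\Big],\\
R(\bw)&=nP_{\lambda,\gamma}(\bw)=n\sum_{p=1}^P g_{\lambda,\gamma}(w_p).
\end{align*}
Here $g_l$ collects the terms held by client $l$. The function $g_{\lambda,\gamma}$ is even, continuous, and zero at the origin. For $t>0$,
\[
g_{\lambda,\gamma}'(t)=
\begin{cases}
(\lambda-t/\gamma)_+ & \text{(MCP, $\gamma\ge1$)},\\
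\min\big\{\lambda,\frac{(\gamma\lambda-t)_+}{\gamma-1}\big\} & \text{(SCAD, $\gamma\ge2$)}.
\end{cases}
\]
Thus $G,R\ge0$, and $\mathbb{R}\setminus\{0\}$ splits into finitely many intervals, called \emph{pieces}, on each of which $g_{\lambda,\gamma}'$ is affine and non-increasing.

The function $g_{\lambda,\gamma}(t)+\frac\rho2t^2$ is convex, with $\rho=1/\gamma$ for MCP and $\rho=1/(\gamma-1)$ for SCAD. The usual sub-differentials of $R$ therefore coincide, and $\bs\in\partial R(\bw)$ if and only if
\begin{equation}\label{eq:weak}
R(\bw')\ge R(\bw)+\bs^\top(\bw'-\bw)-\tfrac{n\rho}{2}\|\bw'-\bw\|^2
\end{equation}
for all $\bw'$. Such a vector has $s_{P+1}=0$, and $s_p=ng_{\lambda,\gamma}'(w_p)$ for every $p\le P$ with $w_p\ne0$.

\subsection{Smoothing Approximation}
For $\mu>0$, let $G_\mu$ be obtained from $G_0=G$ by replacing each $|r_i|$ with $f(r_i,\mu)$, where
\[
f(r,\mu)=\begin{cases}|r|,&|r|\ge\mu,\\ \frac{r^2}{2\mu}+\frac\mu2,&|r|<\mu.\end{cases}
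\]
Since $0\le\partial f/\partial\mu\le\frac12$ and $\partial f/\partial r=\clip(r/\mu)$, we have
\begin{gather}
0\le G_\mu-G_{\mu'}\le\tfrac n4(\mu-\mu')\qquad(0\le\mu'\le\mu),\label{eq:mono}\\
\nabla G_\mu(\bw)=-\sum_{i=1}^n\Big[\tfrac12\clip\big(r_i(\bw)/\mu\big)+\tau-\tfrac12\Big]\bx_i.\label{eq:grad}
\end{gather}
The difference quotients of $\clip$ lie in $[0,1]$. Hence, for any $\bw,\bw'$, there is a matrix $\bB=\frac1{2\mu}\sum_i\theta_i\bx_i\bx_i^\top$ with $\theta_i\in[0,1]$ such that
\begin{equation}\label{eq:lip}
\nabla G_\mu(\bw)-\nabla G_\mu(\bw')=\bB(\bw-\bw').
\end{equation}
The eigenvalues of $\bB$ lie in $[0,\frac{\Lambda}{2\mu}]$, so $G_\mu$ is convex and its gradient is $\frac{\Lambda}{2\mu}$-Lipschitz.

\section{Federated Smoothing Proximal Gradient for Penalized Quantile Regression}\label{sec:alg}
The FSPG algorithm \cite{fspg} takes $d\in(0,1)$, $c>0$, and $\beta$ with $\beta c\ge\Lambda/2$, and sets
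\begin{equation}\label{eq:sched}
\sigma_k=ck^d,\qquad \mu_k=\beta k^{-d}.
\end{equation}
In particular, $\nabla G_{\mu_k}$ is $\sigma_k$-Lipschitz. In round $k$ the server adds up the clients' gradients and computes
\begin{multline}\label{eq:update}
\bw^k\in\argmin_{\bw}\Big\{\nabla G_{\mu_k}(\bw^{k-1})^\top\bw+R(\bw)\\+\tfrac{\sigma_k}{2}\|\bw-\bw^{k-1}\|^2\Big\}.
\end{multline}
A minimizer exists because $R$ is continuous and non-negative, and any minimizer may be chosen. Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[t]
\caption{FSPG \cite{fspg}}\label{alg}
Choose $\bw^0$, $d\in(0,1)$, $c>0$, and $\beta\ge\Lambda/(2c)$\;
\For{$k=1,2,\ldots$}{
Set $\sigma_k$ and $\mu_k$ as in \eqref{eq:sched}\;
Each client sends its part of $\nabla G_{\mu_k}(\bw^{k-1})$\;
The server solves \eqref{eq:update} and broadcasts $\bw^k$\;
}
\end{algorithm}

We denote the step by $\bdelta^k=\bw^k-\bw^{k-1}$ and the scaled step by $\bv^k=-\sigma_k\bdelta^k$. The optimality condition of \eqref{eq:update} then reads
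\begin{equation}\label{eq:opt}
\bv^k=\nabla G_{\mu_k}(\bw^{k-1})+\bs^k,\qquad\bs^k\in\partial R(\bw^k).
\end{equation}

\section{Convergence Proof}\label{sec:conv}
The proof has three parts: descent, a convergence criterion for sequences, and the verification of that criterion. We begin with the standard descent estimate for proximal gradient steps \cite{beck}, a version of which also appears in \cite{fspg}.

\begin{lemma}[Sufficient Descent]\label{lem:descent}
Let $E_k=G_{\mu_k}(\bw^k)+R(\bw^k)$. For all large $k$,
\begin{equation}\label{eq:descent}
E_k\le E_{k-1}-\frac{\|\bv^k\|^2}{4\sigma_k}.
\end{equation}
Consequently $\bdelta^k\to\mathbf0$ and
\begin{equation}\label{eq:sum}
\sum_k\|\bv^k\|\,\|\bdelta^k\|=\sum_k\frac{\|\bv^k\|^2}{\sigma_k}<\infty.
\end{equation}
\end{lemma}
\begin{proof}
The Lipschitz bound on $\nabla G_{\mu_k}$ and \eqref{eq:weak} give
\begin{align*}
G_{\mu_k}(\bw^k)&\le G_{\mu_k}(\bw^{k-1})+\nabla G_{\mu_k}(\bw^{k-1})^\top\bdelta^k+\tfrac{\sigma_k}2\|\bdelta^k\|^2,\\
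R(\bw^k)&\le R(\bw^{k-1})+(\bs^k)^\top\bdelta^k+\tfrac{n\rho}2\|\bdelta^k\|^2.
\end{align*}
Adding these and using \eqref{eq:mono} and \eqref{eq:opt}, we obtain $E_k\le E_{k-1}-\frac12(\sigma_k-n\rho)\|\bdelta^k\|^2$. This implies \eqref{eq:descent} once $\sigma_k\ge2n\rho$. Since $E_k\ge0$, summation gives \eqref{eq:sum}. The terms of that series equal $\sigma_k\|\bdelta^k\|^2$, so $\bdelta^k\to\mathbf0$.
\end{proof}

Descent controls the size of the steps, and the next lemma uses their directions. Its proof is an induction on the number of subspaces in use. This device is familiar from products of projections: Bauschke and Tung \cite{bauschke} use it to extend the boundedness theorems of \cite{aharoni,meshulam}.

\begin{lemma}[Convergence Criterion]\label{lem:crit}
Let $(\bw^k)$ be any sequence in a Euclidean space whose steps $\bdelta^k=\bw^k-\bw^{k-1}$ tend to zero. Let the indices $k\ge1$ be partitioned into a set $K_0$ and finitely many infinite sets $K_1,\dots,K_m$. For $j\ge1$ define the subspace
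\[
V_j=\{\bu:\ \bu^\top\bw^k\text{ converges as $k\to\infty$ in }K_j\}.
\]
If $\sum_{k\in K_0}\|\bdelta^k\|<\infty$, and $\bdelta^k\in V_j$ for all $j\ge1$ and $k\in K_j$, then $(\bw^k)$ converges.
\end{lemma}
\begin{proof}
Subtracting from $\bw^k$ the convergent sequence $\sum_{i\in K_0,\,i\le k}\bdelta^i$ affects neither the spaces $V_j$ nor the conclusion. So assume that $\bdelta^k=\mathbf0$ on $K_0$.

If $(\bw^k)$ is not Cauchy, there are index intervals $(a_t,b_t]$ with $a_t\to\infty$ and $\inf_t\|\bw^{b_t}-\bw^{a_t}\|>0$. After passing to a subsequence, the set $J$ of those $j\ge1$ for which $K_j$ meets $(a_t,b_t]$ does not depend on $t$. Among all such sequences of intervals, take one with $|J|$ smallest.

Fix $j\in J$, and let $a_t'$ and $b_t'$ be the first and last elements of $K_j$ in $(a_t,b_t]$. The intervals $(a_t,a_t'-1]$ and $(b_t',b_t]$ miss $K_j$, so by minimality the displacements over them tend to zero. The step $\bdelta^{a_t'}$ also tends to zero. Hence, for $\bu\in V_j$,
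\[
\bu^\top(\bw^{b_t}-\bw^{a_t})=\bu^\top(\bw^{b_t'}-\bw^{a_t'})+o(1)\to0.
\]
By linearity, the left side tends to zero for every $\bu$ in $V=\sum_{j\in J}V_j$. But $\bw^{b_t}-\bw^{a_t}$ lies in $V$, being a sum of steps in $V$. Letting $\bu$ run through an orthonormal basis of $V$ gives $\bw^{b_t}-\bw^{a_t}\to\mathbf0$, a contradiction.
\end{proof}

We now prove \cite[Theorem~3]{fspg}. The statement there also assumes that $\sigma_k\ge n\rho$ for large $k$, which is automatic under \eqref{eq:sched}.

\begin{theorem}[Global Convergence]\label{thm:main}
Let the penalty be MCP or SCAD, and let $d\in(0,1)$, $c>0$, and $\beta c\ge\lambda_{\max}(\bX^\top\bX)/2$. From any starting point, the iterates of Algorithm~\ref{alg} converge to a point $\bw^*$ with
\begin{equation}\label{eq:stat}
\mathbf0\in\sum_{l=1}^L\partial g_l(\bw^*)+n\,\partial P_{\lambda,\gamma}(\bw^*).
\end{equation}
\end{theorem}
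\begin{proof}
\textit{Partitioning the steps:} By \eqref{eq:sum}, there are positive numbers $\epsilon_k\to0$ with $\sum_k\|\bv^k\|\|\bdelta^k\|/\epsilon_k<\infty$. (Cut a tail of the series into consecutive finite blocks, the $t$th with sum at most $4^{-t}$, and take $\epsilon_k=2^{-t}$ on that block.) Call $k$ \emph{slow} if $\|\bv^k\|\le\epsilon_k$. The steps that are not slow then have finite total length.

The \emph{pattern} of $k$ records two things:
\begin{itemize}
\item for each $i$, whether $r_i(\bw^{k-1})$ lies below, in, or above $[-\mu_k,\mu_k]$;
\item for each $p\le P$, whether $w_p^k=0$ and, if not, which piece contains $w_p^k$.
\end{itemize}
There are finitely many patterns. Group the slow indices by pattern, let $K_1,\dots,K_m$ be the infinite groups, and put all other indices in $K_0$. Then $\sum_{k\in K_0}\|\bdelta^k\|<\infty$, and $\bv^k\to\mathbf0$ along each $K_j$ with $j\ge1$.

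\textit{Verifying the criterion:} Fix $j\ge1$, let $k$ range over $K_j$, and let $V_j$ be as in Lemma~\ref{lem:crit}. If the pattern has $|r_i(\bw^{k-1})|\le\mu_k$, then $\bx_i^\top\bw^k\to y_i$ because $\mu_k\to0$ and $\bdelta^k\to\mathbf0$, so $\bx_i\in V_j$. If it has $w_p^k=0$, then $\mathbf e_p\in V_j$. For every other $i$, the coefficient of $\bx_i$ in \eqref{eq:grad} is constant. For every other $p$, the entry $s_p^k$ is a fixed non-increasing affine function of $w_p^k$. Thus \eqref{eq:opt} gives
\[
\bv^k\in\bb-\bD\bw^k+V_j\qquad(k\in K_j)
\]
for a fixed vector $\bb$ and a fixed diagonal matrix $\bD\succeq0$. For any $\bh\perp V_j$, it follows that
\begin{equation}\label{eq:key}
\bh^\top\bv^k=\bh^\top\bb-(\bD\bh)^\top\bw^k\qquad(k\in K_j).
\end{equation}
The left side tends to zero, so $\bD\bh\in V_j$ by the definition of $V_j$. Hence $\bh^\top\bD\bh=0$, and $\bD\succeq0$ forces $\bD\bh=\mathbf0$. Now \eqref{eq:key} shows that $\bh^\top\bv^k$ is constant on $K_j$, and so equal to its limit $0$. Therefore $\bv^k$, and with it $\bdelta^k$, lies in $V_j$. By Lemma~\ref{lem:crit}, $\bw^k$ converges to some $\bw^*$.

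\textit{Identifying the limit:} Since $\sum_k1/\sigma_k=\infty$, \eqref{eq:sum} gives a subsequence along which $\bv^k\to\mathbf0$. The gradients \eqref{eq:grad} are uniformly bounded, so along a further subsequence $\nabla G_{\mu_k}(\bw^{k-1})\to\bu$ and $\bs^k\to-\bu$ for some $\bu$. Passing to the limit in \eqref{eq:weak} gives $-\bu\in\partial R(\bw^*)$. By \eqref{eq:mono}, we may also pass to the limit in
\[
G_{\mu_k}(\bw)\ge G_{\mu_k}(\bw^{k-1})+\nabla G_{\mu_k}(\bw^{k-1})^\top(\bw-\bw^{k-1}),
\]
which gives $\bu\in\partial G(\bw^*)$. Finally, $\partial G=\sum_l\partial g_l$ because the $g_l$ are finite and convex. This proves \eqref{eq:stat}.
\end{proof}

\begin{remark}
The proof uses the schedule only through the conditions $\mu_k\downarrow0$, $\sigma_k\mu_k\ge\Lambda/2$, and $\sum_k1/\sigma_k=\infty$. Theorem~\ref{thm:main} therefore holds for every such schedule, including $d=1$ and arbitrarily slow decay of $\mu_k$.
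\end{remark}

\section{Convergence Rates}\label{sec:rates}
The proof of global convergence is complete, and nothing below is needed for it. Two rates are also stated in \cite[Theorems~1 and~2]{fspg}:
\begin{equation}\label{eq:rates}
\|\bdelta^k\|^2=o(k^{-1-d}),\qquad\|\bkappa^k\|=o(k^{-\frac12+\frac d2}),
\end{equation}
where $\bkappa^k=\nabla G_{\mu_{k+1}}(\bw^k)+\bs^k$. They are derived there from the summability in \eqref{eq:sum}, but the terms of a convergent series need not be $o(1/k)$. We prove them here with the help of Theorem~\ref{thm:main}. Throughout, the schedule is \eqref{eq:sched} with $d\in(0,1)$, and implied constants may depend on the trajectory.

The first lemma bounds one scaled step by the descent over a window. It perturbs the classical monotonicity of proximal gradient step lengths for convex problems \cite{beck}, with the change of $\mu_k$ handled as in \cite{fspg}.

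\begin{lemma}\label{lem:window}
Let $\bxi^k=\nabla G_{\mu_k}(\bw^k)+\bs^k$ and $k'=k-\lceil k^d\rceil$. Then $\|\bxi^k\|\le\|\bv^k\|$, $\|\bkappa^k\|\le\|\bv^k\|+O(1/k)$, and
\begin{equation}\label{eq:window}
\|\bv^k\|^2=O\big(E_{k'}-E_k+k^{2d-2}\big).
\end{equation}
In particular, $\bv^k\to\mathbf0$.
\end{lemma}
\begin{proof}
By \eqref{eq:lip} and \eqref{eq:opt}, $\bxi^k=(\mathbf I-\bB/\sigma_k)\bv^k$, where $\bB$ is symmetric with eigenvalues in $[0,\sigma_k]$. This gives the first bound. The second follows from \eqref{eq:grad} and
\[
|\clip(r/\mu_{k+1})-\clip(r/\mu_k)|\le1-\mu_{k+1}/\mu_k\le1/k.
\]
Applying \eqref{eq:weak} twice gives $(\bs^{k+1}-\bs^k)^\top\bdelta^{k+1}\ge-n\rho\|\bdelta^{k+1}\|^2$. Since $\bs^{k+1}-\bs^k=\bv^{k+1}-\bkappa^k$, the Cauchy--Schwarz inequality yields
\[
(1-n\rho/\sigma_{k+1})\|\bv^{k+1}\|\le\|\bkappa^k\|\le\|\bv^k\|+O(1/k).
\]
We have $\sum_{k'<t\le k}1/\sigma_t\to1/c$. Iterating the last inequality therefore gives $\|\bv^k\|=O(\|\bv^t\|+k^{d-1})$, uniformly for $k'<t\le k$. Square this, divide by $\sigma_t$, sum over $t$, and use \eqref{eq:descent} to obtain \eqref{eq:window}. Its right side tends to zero because $E_k$ converges, by Lemma~\ref{lem:descent}.
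\end{proof}

To estimate $E_{k'}-E_k$, we compare $E_k$ with the critical values of the quadratic pieces of the smoothed objective. The next lemma is a version, uniform in $\mu$, of the piecewise computation of KL exponents in \cite{lipong}.

\begin{lemma}\label{lem:levels}
There are finitely many rational functions $\phi_j$, with $\phi_j(0)=\lim_kE_k$, such that
\[
\min_j|E_k-\phi_j(\mu_k)|=O(\|\bv^k\|^2).
\]
\end{lemma}
\begin{proof}
Group all indices by pattern, now with $r_i(\bw^k)$ in place of $r_i(\bw^{k-1})$. It suffices to find one function $\phi$ for each infinite group. Fix such a group. The coordinates that its pattern sets to zero also vanish in $\bw^*$. Let $\bz^k$ consist of the other coordinates of $\bw^k-\bw^*$. The residuals that the pattern places in $[-\mu_k,\mu_k]$ vanish at $\bw^*$, so $E_k=q_{\mu_k}(\bz^k)$ on the group, where
\[
q_\mu(\bz)=a_0+a_1\mu+\bb^\top\bz+\tfrac12\bz^\top\bH_\mu\bz,\quad\bH_\mu=\bA/\mu-\bD,
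\]
with fixed $a_0,a_1,\bb$ and fixed $\bA,\bD\succeq0$. The gradient $\nabla q_{\mu_k}(\bz^k)=\bb+\bH_{\mu_k}\bz^k$ is a subvector of $\bxi^k$, so its norm is at most $\|\bv^k\|$, which tends to zero. The range of $\bH_\mu$ lies in $W=(\ker\bA\cap\ker\bD)^\perp$, and hence $\bb\in W$.

On $W$, the map $\bH_\mu$ has a uniformly bounded inverse for small $\mu$. Otherwise there would be $\nu_t\downarrow0$ and unit vectors $\bh_t\to\bh$ in $W$ with $\bH_{\nu_t}\bh_t\to\mathbf0$. Multiplying by $\nu_t$ gives $\bA\bh=\mathbf0$. Multiplying instead by $\bh^\top$ then gives $\bh^\top\bD\bh=0$. Thus the unit vector $\bh\in W$ would lie in $W^\perp$, which is impossible.

With the inverse taken on $W$, completing the square gives
\[
q_\mu(\bz)=\phi(\mu)+\tfrac12\nabla q_\mu(\bz)^\top\bH_\mu^{-1}\nabla q_\mu(\bz),
\]
where $\phi(\mu)=a_0+a_1\mu-\frac12\bb^\top\bH_\mu^{-1}\bb$ is rational. Hence $E_k-\phi(\mu_k)=O(\|\bv^k\|^2)$ on the group. This difference tends to zero, so $\phi$ has no pole at $0$ and $\phi(0)=\lim_kE_k$.
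\end{proof}

It remains to show that $E_k$ eventually follows a single one of these functions.

\begin{theorem}[Step and Sub-gradient Bounds]\label{thm:rates}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\sigma_k\|\bdelta^k\|+\|\bkappa^k\|=O\big(k^{-1/2}+k^{d-1}\big).
\]
In particular, both rates in \eqref{eq:rates} hold.
\end{theorem}
\begin{proof}
Put $\psi_{j,k}=E_k-\phi_j(\mu_k)$, which tends to zero, and $\psi_k=\min_j|\psi_{j,k}|$. Each $\phi_j$ is Lipschitz near $0$, and $\mu_{k-1}-\mu_k=O(k^{-1-d})$. By \eqref{eq:descent} and Lemma~\ref{lem:levels}, there are $\eta,C>0$ such that, for all $j$ and all large $k$,
\begin{equation}\label{eq:drift}
\psi_{j,k}-\psi_{j,k-1}\le\eta k^{-d}\,(C/k-\psi_k).
\end{equation}
Since the $\phi_j$ are rational, each sequence $k(\psi_{i,k}-\psi_{j,k})=k\,(\phi_j-\phi_i)(\beta k^{-d})$ has a limit in $[-\infty,\infty]$. Choose $M$ so that $M/2$ exceeds $C$ and the absolute values of all the finite limits.

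Fix $j$ and $\theta\in\{-M,M\}$. Suppose that $(k-1)\psi_{j,k-1}\le\theta<k\psi_{j,k}$ for infinitely many $k$. Along these $k$, the left side of \eqref{eq:drift} is at least $-M/(k(k-1))$, so $k\psi_k\le C+o(1)$. It is also at most $\eta Ck^{-1-d}$, so $k\psi_{j,k}\to\theta$. By the choice of $M$, this implies $\liminf k\psi_k\ge M/2>C$ along the same indices, a contradiction. Therefore each sequence $k\psi_{j,k}$ eventually stays in one of $(-\infty,-M]$, $(-M,M]$, and $(M,\infty)$.

Suppose that none stays in the middle interval. Then $k\psi_k\ge M>2C$ for large $k$, and \eqref{eq:drift} gives
\[
\psi_{j,k}+\tfrac\eta2k^{-d}\psi_k\le\psi_{j,k-1}\quad\text{for all }j.
\]
Each $\psi_{j,k}$ thus eventually decreases to its limit $0$, and so is non-negative. Minimizing over $j$ gives $(1+\frac\eta2k^{-d})\psi_k\le\psi_{k-1}$. As $d<1$, the sequence $\psi_k$ then decays faster than any power of $k$, contradicting $k\psi_k\ge M$.

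Hence $\psi_{j,k}=O(1/k)$ for some $j$, and
\[
E_{k'}-E_k=\phi_j(\mu_{k'})-\phi_j(\mu_k)+O(1/k)=O(1/k).
\]
Lemma~\ref{lem:window} now gives the stated bound. Both $k^{-1/2}$ and $k^{d-1}$ are $o(k^{-\frac12+\frac d2})$, so \eqref{eq:rates} follows.
\end{proof}

\section{Conclusion}\label{sec:end}
This paper gave an elementary proof that the FSPG iterates converge to a stationary point of MCP- or SCAD-penalized quantile regression, over the whole parameter range stated in \cite{fspg}. Beyond descent, convergence of the iterates comes from two facts: the loss has finitely many affine pieces, and the penalty has finitely many concave quadratic pieces. Boundedness of the iterates is a consequence of the argument. The rates stated in \cite{fspg} also hold, although convergence does not depend on them.

\end{document}
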